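\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Qad}{Q_{\mathrm{ad}}}
\newcommand{\Wad}{W_{\mathrm{ad}}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Feedback Proof of Optimality Conditions for Nonmonotone Semilinear Elliptic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Vexler's normal optimality system for tracking-type control of a semilinear elliptic equation with box constraints on a bounded Lipschitz domain in two or three dimensions. The nonlinearity is $C^1$ in the state, with a derivative that is locally bounded and bounded from below, so the linearized equation may be singular. As in the original theorem, the constraints are assumed to be inactive on a set of positive measure. By unique continuation, a scalar feedback acting on part of this set makes the linearization invertible. The inverse function theorem then provides admissible curves, and the adjoint state is given by a formula. Neither penalization nor an abstract multiplier rule is needed. If the nonlinearity also has a locally Lipschitz second derivative, the same curves yield the second-order necessary condition directly on the whole critical cone.
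\end{abstract}

\medskip
\noindent\textbf{Key words.} optimal control, singular linearization, feedback, unique continuation, normal optimality system, second-order conditions

\smallskip
\noindent\textbf{MSC codes.} 49K20, 49J20, 35J61

\section{Introduction}

This paper is concerned with optimality conditions for semilinear elliptic control problems in which a control may have several states, or none, and the linearized state operator may have a kernel. Our purpose is to simplify the proofs of the necessary conditions recently obtained for such problems by Vexler \cite{Vexler}.

The problem under consideration is
\begin{subequations}\label{eq:ocp}
\begin{equation}
\text{Minimize}\quad J(q,u)=\frac12\norm{u-u_d}_{L^2(\Omega)}^2+\frac\alpha2\norm{q}_{L^2(\omega)}^2
\end{equation}
among all pairs satisfying
\begin{equation}\label{eq:state}
-\Delta u+d(x,u)=q\chi_\omega\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
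\end{equation}
and
\begin{equation}
q\in\Qad:=\{q\in L^2(\omega): q_a\le q\le q_b\text{ a.e.\ in }\omega\}.
\end{equation}
\end{subequations}
We work under exactly the hypotheses of \cite{Vexler}, which are listed in Section~\ref{sec:setting}. In essence, $\Omega$ is a bounded Lipschitz domain in two or three dimensions, $\alpha>0$, and $d$ is $C^1$ in its second argument, with $\partial_td$ locally bounded and bounded from below.

When $d$ is monotone, optimality conditions follow by differentiating the control-to-state mapping; see \cite{Troeltzsch}. Problems lacking such a mapping go back to Lions \cite{Lions}. For them, the issue is normality: the multiplier of the cost functional must be shown to be nonzero. Bonnans and Casas \cite{BonnansCasas} used unique continuation for this purpose when the control can be varied freely on an open set. Further normal cases were found by Casas, Kavian, and Puel \cite{CasasKavianPuel} and by Fursikov \cite{Fursikov}. A fuller account is given in the introduction of \cite{Vexler}.

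Vexler \cite[Theorem~5.3]{Vexler} proved that a local solution of \eqref{eq:ocp} has a unique adjoint state as soon as its inactive set has positive measure. His proof introduces an auxiliary control and a family of localized penalized problems. It establishes existence, convergence, and optimality conditions for these problems, and then bounds their adjoint states by contradiction. His second-order necessary condition \cite[Theorem~7.1]{Vexler} rests on a separate construction. This consists of control directions biorthogonal to the kernel, a fixed-point argument on the complement of the kernel, and a density result for radial critical directions.

We replace both arguments by one change of the control variable. Let $(\bar q,\bar u)$ be the local solution, and let $E$ be a set of positive measure on which $\bar q$ stays away from the bounds. For a number $\mu$, we write
\begin{equation}\label{eq:feedback}
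q=p-\mu\chi_E\,(u-\bar u)
\end{equation}
and regard $p$ as the control. This adds the potential $\mu\chi_E$ to the linearized operator, which thereby becomes invertible for all but countably many $\mu$. The feedback term is uniformly small and acts only where the constraints leave room. We can therefore argue as for a well-posed problem. The paper contains the following:
\begin{itemize}
\item If the inactive set has positive measure, every direction satisfying the linearized constraints is tangent to a curve of admissible pairs; see Lemmas~\ref{lem:shift} and~\ref{lem:curve}.
\item Under the same assumption, the normal optimality system and the uniqueness of the adjoint state follow from one differentiation along these curves; see Theorem~\ref{thm:first}.
\item If, in addition, $\partial_{tt}d$ exists and is locally Lipschitz, a Taylor expansion along the same curves gives the second-order necessary condition; see Theorem~\ref{thm:necessary}.
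\item For completeness, we also prove the other two theorems of \cite{Vexler}: existence of a solution when an admissible pair exists, and the second-order sufficient condition under the same smoothness as in the previous item; see Theorems~\ref{thm:existence} and~\ref{thm:sufficient}. These two proofs are condensed versions of the standard arguments used there.
\end{itemize}

All four theorems are due to Vexler, as is the idea of applying unique continuation on the measurable inactive set. Our contribution is the proof of the two necessary conditions by means of \eqref{eq:feedback}. Moving eigenvalues by feedback is a classical device of linear control theory \cite{Wonham}, and stabilizing feedbacks have been used to verify constraint qualifications in infinite-horizon problems; see, e.g., \cite{KunischPriyasad}. Lemma~\ref{lem:shift} is close to the result of de~Figueiredo and Gossez \cite{deFigueiredoGossez} that links unique continuation to strict monotonicity of eigenvalues. We prove it by the familiar orthogonality of eigenfunctions with respect to a weight. The projected path in Lemma~\ref{lem:curve} is an elementary instance of the directional differentiability of projections studied by Haraux \cite{Haraux}.

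No result of \cite{Vexler} is used. Apart from textbook functional analysis, we rely only on two facts about linear equations, Lemmas~\ref{lem:poisson} and~\ref{lem:ucp}, both of which are also needed in \cite{Vexler}.

\section{Problem setting and preliminaries}\label{sec:setting}

Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a bounded connected Lipschitz domain, and let $\omega\subset\Omega$ be measurable with $|\omega|>0$. We fix $u_d\in L^2(\Omega)$, $\alpha>0$, and constants $-\infty\le q_a<q_b\le+\infty$. Functions on $\omega$ are extended by zero, so that $L^2(\omega)\subset L^2(\Omega)$. The symbols $(\cdot,\cdot)$ and $\norm{\cdot}$ refer to $L^2(\Omega)$, and $\norm{\cdot}_\infty$ refers to $L^\infty(\Omega)$. We abbreviate $d(\cdot,u(\cdot))$ by $d(u)$, and similarly for the derivatives of $d$.

The next assumption is in force everywhere.

\begin{assumption}\label{ass:d}
The function $d:\Omega\times\R\to\R$ is measurable in $x$ for each $t$, is $C^1$ in $t$ for a.e.\ $x$, and satisfies $d(\cdot,0)\in L^2(\Omega)$. There are constants $b\ge0$ and, for each $M>0$, $c_M>0$ such that, for a.e.\ $x$,
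\[
\partial_td(x,t)\ge-b\quad(t\in\R),\qquad |\partial_td(x,t)|\le c_M\quad(|t|\le M).
\]
\end{assumption}

Only Sections~\ref{sec:sufficient} and~\ref{sec:necessary} require more smoothness.

\begin{assumption}\label{ass:d2}
For a.e.\ $x$, the function $d(x,\cdot)$ is $C^2$, and $\partial_{tt}d(x,\cdot)$ is Lipschitz on each interval $[-M,M]$ with a constant $L_M$ independent of $x$.
\end{assumption}

We quote two known results. For the first, see \cite[Chapter~8]{GilbargTrudinger} or \cite{Stampacchia}. The second is contained in \cite[Theorem~2.4(a)]{HarrachPohjolaSalo}.

\begin{lemma}\label{lem:poisson}
For $f\in L^2(\Omega)$, the weak solution $y\in H^1_0(\Omega)$ of $-\Delta y=f$ belongs to $C(\overline\Omega)$ and satisfies $\norm{y}_\infty\le C_\Omega\norm{f}$. If $f\ge0$, then $y\ge0$.
\end{lemma}

\begin{lemma}[Unique continuation]\label{lem:ucp}
Let $a\in L^\infty(\Omega)$, and let $\psi\in H^1_0(\Omega)$ be a weak solution of $-\Delta\psi+a\psi=0$. If $\psi$ vanishes on a set of positive measure, then $\psi=0$.
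\end{lemma}

Our state space is the Hilbert space
\[
Y:=\{y\in H^1_0(\Omega):\Delta y\in L^2(\Omega)\},\qquad \norm{y}_Y:=\norm{\Delta y}.
\]
The operator $-\Delta:Y\to L^2(\Omega)$ is an isomorphism. The space $Y$ embeds continuously into $H^1_0(\Omega)\cap C(\overline\Omega)$, and hence compactly into $L^2(\Omega)$. Since $|d(u)|\le|d(0)|+c_MM$ whenever $|u|\le M$, we can define
\[
F:Y\to L^2(\Omega),\qquad F(u):=-\Delta u+d(u).
\]

\begin{lemma}\label{lem:C1}
The mapping $F$ is of class $C^1$, and $F'(u)=-\Delta+\partial_td(u)$.
\end{lemma}

\begin{proof}
Let $y_n\to0$ in $Y$, and hence uniformly. The functions
\[
\partial_td(u+y_n)-\partial_td(u)
\qquad\text{and}\qquad
r_n:=\int_0^1\bigl[\partial_td(u+\theta y_n)-\partial_td(u)\bigr]\,d\theta
\]
are uniformly bounded and tend to zero a.e., so they tend to zero in $L^2(\Omega)$. We have $d(u+y_n)-d(u)-\partial_td(u)y_n=r_ny_n$. Both differentiability and continuity of the derivative now follow from the estimate $\norm{fy}\le C_\Omega\norm{f}\norm{y}_Y$.
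\end{proof}

\section{Admissible pairs and existence of a solution}

As in \cite{Vexler}, a pair $(q,u)\in\Qad\times H^1_0(\Omega)$ is admissible if, for each $\varphi\in H^1_0(\Omega)$, the product $d(u)\varphi$ is integrable and
\begin{equation}\label{eq:weak}
(\nabla u,\nabla\varphi)+\int_\Omega d(u)\varphi\,dx=(q,\varphi).
\end{equation}
The set of these pairs is denoted by $\Wad$. A comparison with the Poisson equation shows that their states lie in $Y$.

\begin{lemma}\label{lem:states}
We have $\Wad=\{(q,u)\in\Qad\times Y:F(u)=q\}$. A subset of $\Wad$ that is bounded in $L^2(\omega)\times L^2(\Omega)$ is bounded in $L^2(\omega)\times Y$.
\end{lemma}

\begin{proof}
Let $(q,u)\in\Wad$, put $f:=|q|+|d(0)|+b|u|$, and let $w\in Y$ solve $-\Delta w=f$. Then $w\ge0$. Where $\varphi:=(u-w)^+$ is positive, we have $u>0$ and thus $d(u)\ge d(0)-bu$. Therefore
\[
\norm{\nabla\varphi}^2=\int_\Omega\bigl(q-d(u)-f\bigr)\varphi\,dx\le0,
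\]
so $u\le w$. Testing with $(-u-w)^+$ gives $-u\le w$ in the same way. Hence $\norm{u}_\infty\le C_\Omega\norm{f}$, and $-\Delta u=q-d(u)$ is bounded in $L^2(\Omega)$ in terms of $\norm{q}$ and $\norm{u}$. The reverse inclusion is clear.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.2]{Vexler}}]\label{thm:existence}
Under Assumption~\ref{ass:d}, $J$ attains its minimum on $\Wad$ if $\Wad\ne\emptyset$. Every optimal state lies in $H^1_0(\Omega)\cap C(\overline\Omega)$.
\end{theorem}

\begin{proof}
A minimizing sequence $(q_n,u_n)$ is bounded in $L^2(\omega)\times Y$ by Lemma~\ref{lem:states}. Along a subsequence, it converges weakly to some $(q,u)\in\Qad\times Y$, and $\norm{d(u_n)-d(u)}\le c_M\norm{u_n-u}\to0$ for a suitable $M$. Thus $F(u)=q$, and $(q,u)$ is optimal by weak lower semicontinuity of $J$. The last assertion follows from Lemma~\ref{lem:states}.
\end{proof}

\begin{definition}
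A \emph{local solution} of \eqref{eq:ocp} is a pair in $\Wad$ that minimizes $J$ among the admissible pairs in some neighborhood of it in $L^2(\omega)\times L^2(\Omega)$.
\end{definition}

\section{Feedback transformation}\label{sec:feedback}

From now on, we fix $(\bar q,\bar u)\in\Wad$ and set
\[
A:=F'(\bar u)=-\Delta+\partial_td(\bar u):Y\to L^2(\Omega).
\]
The potential $\partial_td(\bar u)$ is bounded, and $(Ay,v)=(y,Av)$ for $y,v\in Y$. Moreover, for $f\in L^2(\Omega)$, every weak solution $y\in H^1_0(\Omega)$ of $-\Delta y+\partial_td(\bar u)y=f$ lies in $Y$. We may thus write such equations as $Ay=f$ without losing solutions. The tangent cone to $\Qad$ at $\bar q$ is
\[
T:=\{h\in L^2(\omega): h\ge0\text{ a.e.\ on }\{\bar q=q_a\},\ h\le0\text{ a.e.\ on }\{\bar q=q_b\}\}.
\]
In this section we suppose the following.

\begin{assumption}\label{ass:inactive}
The set $I(\bar q):=\{x\in\omega:q_a<\bar q(x)<q_b\}$ has positive measure.
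\end{assumption}

Accordingly, we fix $\delta>0$ so small that
\[
E:=\{x\in\omega:q_a+\delta<\bar q(x)<q_b-\delta\}
\]
has positive measure. Note that membership in $T$ imposes no sign condition on $E$.

\begin{lemma}\label{lem:shift}
For all but countably many $\mu\in\R$, the operator $A+\mu\chi_E:Y\to L^2(\Omega)$ is an isomorphism.
\end{lemma}

\begin{proof}
The operator is a compact perturbation of $-\Delta$. Hence, for each $\mu$ for which it is not an isomorphism, there is $\psi_\mu\in Y\setminus\{0\}$ with $A\psi_\mu=-\mu\chi_E\psi_\mu$. By Lemma~\ref{lem:ucp}, $\psi_\mu|_E\ne0$. For two such values $\mu$ and $\nu$,
\[
(\mu-\nu)\int_E\psi_\mu\psi_\nu\,dx=(\psi_\mu,A\psi_\nu)-(A\psi_\mu,\psi_\nu)=0.
\]
The functions $\psi_\mu|_E$ are thus nonzero and pairwise orthogonal in the separable space $L^2(E)$, so there are at most countably many of them.
\end{proof}

We fix a value $\mu$ for which the symmetric operator
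\[
B:=A+\mu\chi_E
\]
is an isomorphism. Under the substitution \eqref{eq:feedback}, the state equation $F(u)=q$ becomes
\[
\Phi(u):=F(u)+\mu\chi_E(u-\bar u)=p.
\]
Here $\Phi:Y\to L^2(\Omega)$ is $C^1$, $\Phi(\bar u)=\bar q$, and $\Phi'(\bar u)=B$. By the inverse function theorem, $\Phi$ has a $C^1$ local inverse $S$, defined near $\bar q$ in $L^2(\Omega)$, with $S(\bar q)=\bar u$ and $S'(\bar q)=B^{-1}$. This is the control-to-state mapping for the new control $p$.

\begin{lemma}\label{lem:curve}
Let $h\in T$ and $v\in Y$ satisfy $Av=h$. Then, for small $s>0$, there are pairs $(q_s,u_s)\in\Wad$ such that
\[
q_s=\bar q+sh+o(s)\quad\text{in }L^2(\omega),\qquad u_s=\bar u+sv+o(s)\quad\text{in }Y,
\]
and $|q_s-\bar q|\le s|h|$ a.e.\ on $\omega\setminus E$.
\end{lemma}

\begin{proof}
Put $k:=Bv=h+\mu\chi_Ev$ and define, pointwise on $\omega$,
\[
p_s:=\proj_{[q_a+\delta\chi_E,\;q_b-\delta\chi_E]}(\bar q+sk).
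\]
The interval contains $\bar q$, so $|p_s-\bar q|\le s|k|$. For a.e.\ fixed $x$, the projection has no effect once $s$ is small. On $E$ this holds because $\bar q(x)$ is an interior point of the interval, and on $\omega\setminus E$ it holds because $k=h$ there and $h\in T$. Dominated convergence gives $p_s=\bar q+sk+o(s)$ in $L^2(\omega)$. Consequently,
\[
u_s:=S(p_s)=\bar u+sv+o(s),\qquad
q_s:=F(u_s)=p_s-\mu\chi_E(u_s-\bar u)=\bar q+sh+o(s).
\]
Outside $E$ we have $q_s=p_s$ and $k=h$, which gives the pointwise estimate. On $E$ we have $|q_s-p_s|\le|\mu|\,\norm{u_s-\bar u}_\infty\le\delta$ for small $s$. Hence $q_s\in\Qad$.
\end{proof}

\section{First-order optimality system}

We can now prove the main theorem. The function $\bar z$ below is simply the usual adjoint state of the problem with control $p$.

\begin{theorem}[{\cite[Theorem~5.3]{Vexler}}]\label{thm:first}
Let Assumption~\ref{ass:d} hold, and let $(\bar q,\bar u)$ be a local solution of \eqref{eq:ocp} satisfying Assumption~\ref{ass:inactive}. Then exactly one $\bar z\in H^1_0(\Omega)\cap C(\overline\Omega)$ satisfies
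\begin{subequations}\label{eq:system}
\begin{align}
(\nabla\bar z,\nabla\varphi)+(\partial_td(\bar u)\bar z,\varphi)&=(\bar u-u_d,\varphi)&&\text{for all }\varphi\in H^1_0(\Omega),\label{eq:adjoint}\\
(\alpha\bar q+\bar z,\,q-\bar q)&\ge0&&\text{for all }q\in\Qad.\label{eq:vi}
\end{align}
\end{subequations}
Condition \eqref{eq:vi} is equivalent to
\begin{equation}\label{eq:projection}
\bar q=\proj_{[q_a,q_b]}(-\bar z/\alpha)\quad\text{a.e.\ in }\omega.
\end{equation}
\end{theorem}

\begin{proof}
\textit{Step 1: The variational inequality.}
Define $\bar z\in Y$ by
\begin{equation}\label{eq:zbar}
B\bar z=\bar u-u_d-\alpha\mu\chi_E\bar q.
\end{equation}
Given $q\in\Qad$, set $v:=B^{-1}(q-\bar q)$ and $h:=Av=q-\bar q-\mu\chi_Ev$. Then $h\in T$. Local optimality along the curve from Lemma~\ref{lem:curve} yields
\[
0\le(\bar u-u_d,v)+\alpha(\bar q,h)
=(B\bar z,v)+\alpha(\bar q,q-\bar q)
=(\bar z+\alpha\bar q,\,q-\bar q).
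\]
This is \eqref{eq:vi}.

\medskip
\textit{Step 2: Adjoint equation and uniqueness.}
Let $z\in Y$ be any function satisfying \eqref{eq:vi}. This inequality says that $\bar q$ is the $L^2(\omega)$ projection of $-z|_\omega/\alpha$ onto $\Qad$. That projection acts pointwise, so \eqref{eq:vi} is equivalent to \eqref{eq:projection}. In particular, $z=-\alpha\bar q$ on $E$, and thus $Bz=Az-\alpha\mu\chi_E\bar q$. Comparing with \eqref{eq:zbar}, we obtain
\[
Az=\bar u-u_d\quad\Longleftrightarrow\quad Bz=B\bar z\quad\Longleftrightarrow\quad z=\bar z.
\]
By Step~1, this applies to $\bar z$, which therefore solves \eqref{eq:adjoint}. It also shows that \eqref{eq:system} has no other solution, since every solution of \eqref{eq:adjoint} lies in $Y$.
\end{proof}

\begin{remark}
Unique continuation was used once, in Lemma~\ref{lem:shift}. It cannot be avoided, because Lemma~\ref{lem:ucp} is a special case of the uniqueness assertion above. Indeed, let $\psi$ be as in that lemma. Take $\omega=\{\psi=0\}$, $d(x,t)=a(x)t$, $u_d=0$, and infinite bounds. Then $(0,0)$ is optimal, and both $0$ and $\psi$ solve \eqref{eq:system}. Assumption~\ref{ass:inactive} cannot be dropped either; see \cite[Remark~5.5]{Vexler}.
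\end{remark}

\begin{remark}
By Lemma~\ref{lem:shift}, each $f\in L^2(\Omega)$ has the form $Av+\mu\chi_Ev$ with $v\in Y$, and the second term is bounded and vanishes outside $E$. Hence $AY-\operatorname{cone}(\Qad-\bar q)=L^2(\Omega)$, which is the constraint qualification of Robinson \cite{Robinson} and of Zowe and Kurcyusz \cite{ZoweKurcyusz}. The existence of $\bar z$ could thus also be deduced from the abstract multiplier rule. The feedback makes that rule, and the metric regularity and separation arguments behind it, unnecessary.
\end{remark}

\section{Second-order sufficient conditions}\label{sec:sufficient}

In this section, Assumption~\ref{ass:d2} holds and $\bar z$ is a solution of \eqref{eq:system}. Assumption~\ref{ass:inactive} is not needed. Put $g:=(\alpha\bar q+\bar z)|_\omega$. If $Av=h\in L^2(\omega)$, the adjoint equation gives $(\bar u-u_d,v)+\alpha(\bar q,h)=(g,h)$. The critical cone and the second variation of \cite{Vexler} are therefore
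\begin{align*}
\mathcal C&:=\{(h,v)\in T\times Y:Av=h,\ (g,h)=0\},\\
\mathcal Q(h,v)&:=\alpha\norm{h}^2+\norm{v}^2-\int_\Omega\partial_{tt}d(\bar u)\,\bar z\,v^2\,dx.
\end{align*}
The mean value theorem and Assumption~\ref{ass:d2} give $|\partial_{tt}d(x,t)|\le2c_1+2ML_M$ for $|t|\le M$ and $M\ge1$. Thus $\mathcal Q$ is continuous on $L^2(\omega)\times L^2(\Omega)$. Both second-order results use the usual expansion of the Lagrangian, as in \cite[Lemma~6.3]{Vexler}.

\begin{lemma}\label{lem:expansion}
For $(q,u)\in\Wad$ with $\norm{u-\bar u}_Y\le1$,
\[
J(q,u)-J(\bar q,\bar u)=(g,q-\bar q)+\tfrac12\mathcal Q(q-\bar q,u-\bar u)+O\bigl(\norm{u-\bar u}_Y^3\bigr).
\]
\end{lemma}

\begin{proof}
Let $y:=u-\bar u$ and $M:=\norm{\bar u}_\infty+C_\Omega$. Taylor's formula gives
\[
q-\bar q=F(u)-F(\bar u)=Ay+\tfrac12\partial_{tt}d(\bar u)y^2+\eta,\qquad|\eta|\le\tfrac16L_M|y|^3.
\]
Hence
\[
(\bar u-u_d,y)=(\bar z,Ay)=(\bar z,q-\bar q)-\tfrac12\int_\Omega\partial_{tt}d(\bar u)\,\bar z\,y^2\,dx-(\bar z,\eta).
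\]
It remains to insert this into the identity
\[
J(q,u)-J(\bar q,\bar u)=(\bar u-u_d,y)+\alpha(\bar q,q-\bar q)+\tfrac12\norm{y}^2+\tfrac\alpha2\norm{q-\bar q}^2.\qedhere
\]
\end{proof}

The next proof is the standard argument by contradiction; see \cite{CasasTroeltzsch} for a survey.

\begin{theorem}[{\cite[Theorem~6.4]{Vexler}}]\label{thm:sufficient}
Let Assumptions~\ref{ass:d} and~\ref{ass:d2} hold, and let $(\bar q,\bar u)\in\Wad$ and $\bar z\in H^1_0(\Omega)\cap C(\overline\Omega)$ satisfy \eqref{eq:system}. If $\mathcal Q>0$ on $\mathcal C\setminus\{(0,0)\}$, then there are $\varepsilon,\kappa>0$ such that
\[
J(q,u)\ge J(\bar q,\bar u)+\frac\kappa2\bigl(\norm{q-\bar q}^2+\norm{u-\bar u}^2\bigr)
\]
for all $(q,u)\in\Wad$ with $\norm{q-\bar q}+\norm{u-\bar u}\le\varepsilon$.
\end{theorem}

\begin{proof}
Otherwise, there are admissible pairs $(q_n,u_n)=(\bar q,\bar u)+\rho_n(h_n,v_n)$ with
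\[
0<\rho_n\to0,\qquad\norm{h_n}^2+\norm{v_n}^2=1,\qquad J(q_n,u_n)-J(\bar q,\bar u)\le\rho_n^2/n.
\]
By Lemma~\ref{lem:states}, $|\bar u|$ and all $|u_n|$ are bounded by some $M$. Therefore
\[
\norm{v_n}_Y=\norm{h_n-\rho_n^{-1}(d(u_n)-d(\bar u))}\le1+c_M.
\]
Along a subsequence, $h_n\rightharpoonup h\in T$ in $L^2(\omega)$, and $v_n\to v$ weakly in $Y$ and strongly in $L^2(\Omega)$. Lemma~\ref{lem:C1} gives $\norm{h_n-Av_n}\to0$, so $Av=h$. By Lemma~\ref{lem:expansion},
\[
\rho_n^{-1}(g,h_n)+\tfrac12\mathcal Q(h_n,v_n)\le o(1).
\]
The first term is nonnegative by \eqref{eq:vi}, and the second is bounded. Hence $(g,h)=0$, so that $(h,v)\in\mathcal C$, and
\[
\mathcal Q(h,v)\le\limsup_{n\to\infty}\mathcal Q(h_n,v_n)\le0,
\]
where we used weak lower semicontinuity of the control norm. It follows that $(h,v)=(0,0)$. But then $\norm{v_n}\to0$ and $\norm{h_n}\to1$, so $\mathcal Q(h_n,v_n)\to\alpha>0$, a contradiction.
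\end{proof}

\section{Second-order necessary conditions}\label{sec:necessary}

Lemma~\ref{lem:curve} applies to every critical direction, so no approximation of the critical cone is required.

\begin{theorem}[{\cite[Theorem~7.1]{Vexler}}]\label{thm:necessary}
Let Assumptions~\ref{ass:d} and~\ref{ass:d2} hold, let $(\bar q,\bar u)$ be a local solution of \eqref{eq:ocp} satisfying Assumption~\ref{ass:inactive}, and let $\bar z$ be the adjoint state from Theorem~\ref{thm:first}. Then $\mathcal Q(h,v)\ge0$ for all $(h,v)\in\mathcal C$.
\end{theorem}

\begin{proof}
Let $(h,v)\in\mathcal C$, and take $(q_s,u_s)$ from Lemma~\ref{lem:curve}. By \eqref{eq:projection}, we have $g=0$ on $I(\bar q)$, $g\ge0$ on $\{\bar q=q_a\}$, and $g\le0$ on $\{\bar q=q_b\}$. Thus $gh\ge0$, and $(g,h)=0$ forces $gh=0$ a.e. Since $g=0$ on $E$ and $|q_s-\bar q|\le s|h|$ elsewhere, we obtain $(g,q_s-\bar q)=0$. Local optimality and Lemma~\ref{lem:expansion} now give
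\[
0\le J(q_s,u_s)-J(\bar q,\bar u)=\frac{s^2}{2}\mathcal Q(h,v)+o(s^2)\qquad\text{as }s\downarrow0.\qedhere
\]
\end{proof}

\end{document}
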